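# The Price of Missing Ground Truth in Crowd-Sourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online labeler selection when true labels are never revealed and labeler quality changes arbitrarily from task to task. As in the model of Liu and Liu, the user can check labelers by sending the same task to the crowd repeatedly. We determine what these repetitions must cost.

Suppose the crowd's verdict on a task favors the truth by an unknown margin $\mu$. Deciding the task takes order $1/\mu^2$ verdicts. We construct an unbiased substitute for its true label whose variance and expected cost are both only $O(1/\mu)$. It follows that one gold label is worth $\Theta((E[1/\mu])^2)$ verdicts when this mean is finite and the required precision is high. More generally, we find the minimax regret up to absolute constants for every margin distribution, horizon and price. One algorithm attains it uniformly in time without knowing the margins. For binary tasks on which independent labelers are never worse than chance, no margin is needed, and the missing ground truth costs exactly one logarithmic factor.

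**Categories and Subject Descriptors:** F.1.2 [Modes of Computation]: Online computation; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Crowd-sourcing, online learning, task difficulty, minimax regret

## 1. INTRODUCTION

Anyone who buys labels must decide whose labels to buy. With gold-standard answers, this is a familiar learning problem. Without them, the only available judge is the crowd, which also makes mistakes.

Liu and Liu [15] posed this as an online learning problem and proposed a distinctive solution. Some tasks become *testers* and are sent to the whole crowd until the majority of the outcomes can stand in for the truth. If the crowd is right with probability $a_{\min}>1/2$, each tester is repeated about $\log T/(a_{\min}-1/2)^2$ times, and the regret is $O(\log^2T)$. Their assumption that repetitions are independent is also natural when the labelers are randomized language models.

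That analysis needs each labeler's accuracy to be constant, or a Lipschitz function of a visible task type. Real tasks differ in ways the user cannot see. The obvious remedy is to repeat each tester until its answer is clear, which costs at least order $E[1/\mu^2]$ per tester. This is already infinite for uniformly distributed margins.

We show that testers need not be decided at all. The true exchange rate between crowd verdicts and gold labels is $(E[1/\mu])^2$, with a truncation that we determine. For uniform margins and precision $\varepsilon$, this lowers the rate from $1/\varepsilon$ to $\log^2(1/\varepsilon)$. We next describe the closest earlier work.

When accuracies are constant and labelers are independent [7], agreement statistics identify the accuracies without repetition [1]. Khetan and Oh [12] allow tasks of varying difficulty. Their goal is to label every task, and their budget is governed by $E[1/\mu^2]$.

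Among online methods, label-efficient prediction [4] treats the case where true labels can be bought. Liu and Helmbold [14] replace true labels by a peer reference. They obtain sublinear regret for homogeneous reference noise, and a competitive-style bound when the noise varies. Cesa-Bianchi, Shalev-Shwartz and Shamir [6] use a random number of repeated queries to estimate analytic functions without bias. The true label is instead a discontinuous function of the answer distribution.

The underlying off-line problem has been studied for particular margins. Lee and Valiant [13] find the optimal cost when all margins exceed a known constant. Building on adaptive nested simulation [2], Giles and Haji-Ali [10] attain cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ when the margin has bounded density near zero. The preprint [18] studies minimax rates with few answers per task. Our characterization covers every margin distribution. In particular, it shows that the $\log^2$ factor is necessary when tasks are seen only through samples.

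For Lipschitz targets such as those of Section 4, standard multilevel Monte Carlo [8] also costs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, and the improvement in [9] needs a margin condition. We remove one logarithm without such a condition and prove that the other is necessary.

The contributions are the following.

1. We construct an unbiased substitute for the true label with cost and variance $O(1/\mu)$. It does not use $\mu$, and its guarantees do not depend on the number of possible answers.
2. We give an online algorithm that is minimax optimal for all margin distributions at once. It allows correlated labelers, arbitrary task sequences and context-dependent selection.
3. Under a quality gap, we obtain regret logarithmic in $T$, with the optimal dependence of the test fees on task difficulty.
4. For labelers who are never worse than chance, we show that the minimax regret is $\Theta(T^{2/3}\log^{1/3}T)$, with no assumption on margins.

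Section 2 sets up the problem and solves its off-line version. Section 3 treats online selection, Section 4 treats tasks without a margin, and Section 5 concludes. Proofs not given in the text are in the appendices.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions.

### 2.1 The crowd-sourcing model

There are $M$ labelers and a countable label set $\mathcal Y$.

1. *Tasks.* Task $t$ has a visible context $x_t$, a hidden true label $Y_t$, and a hidden distribution $P_t$ on $\mathcal Y^M$. Each assignment of the task produces an independent vector $L\sim P_t$. The user sees the entries of the labelers she asked. The entries of $L$ may be dependent.

2. *Tests.* A test assigns a task to all labelers at price $c>0$. Its *verdict* $V$ is the plurality label. With $p_t$ the law of $V$, the *margin* is
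$$\mu_t=p_t(Y_t)-\max_{y\ne Y_t}p_t(y).$$
Our only standing assumption on quality is $\mu_t\ge0$.

3. *Policies.* A policy $\pi$ reads the context, selects labelers and aggregates their labels into an output $\pi(x,L)$. It makes a known payment $\mathscr C(\pi,x)\in[0,1]$. Its utility is its accuracy less this payment:
$$U_t(\pi)=P(\pi(x_t,L)=Y_t)-\mathscr C(\pi,x_t).$$
The user has a finite class $\Pi$, and $d=\log_2|\Pi|\ge1$. The class of all simple-majority committees, considered in [15], has $d\le M$.

At step $t$ the user picks $\pi_t\in\Pi$, which labels the arriving task. She may then run any number of tests on tasks seen so far. If $N(T)$ counts her tests, her regret is
$$R(T)=\max_{\pi\in\Pi}\sum_{t\le T}U_t(\pi)-E\sum_{t\le T}U_t(\pi_t)+c\,E N(T).$$

The task sequence is either fixed in advance or i.i.d. In the i.i.d. case we replace $U_t$ by its mean, write $Q$ for the law of the margin, and set
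$$\psi(\eta)=E\min\{1,\eta/\mu\},\qquad H=E[1/\mu],$$
with $1/0=\infty$. Tests that return gold labels correspond to $\mu\equiv1$.

### 2.2 Off-line evaluation of labelers

Our basic tool is the *audit* in Figure 1, where $e_y$ is the unit vector of label $y$. It is a randomly truncated telescoping sum, a device due to McLeish [16] and Rhee and Glynn [17]. As in [2, 10], its effort depends on the observed lead. The specific truncation rule is what balances cost against variance at every margin.

> **Audit of depth $J\in\{0,1,\dots,\infty\}$**
>
> 1. Draw $\omega$ uniformly from $(0,1)$ and set $W_0=1$.
> 2. For $j=0,1,\dots,J$, as long as $\omega\le1/W_j$:
>    - Run $4^j$ new tests. Let $\hat y_j$ be the most frequent verdict and $g_j$ the difference between the two largest relative frequencies.
>    - Set $W_{j+1}=W_j+2^j(1+4^jg_j^2)$.
> 3. Return $Z=e_{\hat y_0}+\sum_j W_j(e_{\hat y_j}-e_{\hat y_{j-1}})$, summing over the executed levels $j\ge1$.

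*Figure 1: The audit. It terminates because $W_j\ge2^j$.*

**THEOREM 1.** *Consider a task with true label $Y$ and margin $\mu$, and suppose $h=\min\{2^J,1/\mu\}$ is finite. The expected number of tests in the audit is $\asymp h$. For every $f:\mathcal Y\to[0,1]$,*
$$E\langle f,Z\rangle\in[0,1],\qquad |E\langle f,Z\rangle-f(Y)|\le2^{1-J}h,\qquad E\langle f,Z\rangle^2\lesssim h.$$
*In particular, if $J=\infty$ and $\mu>0$, then $EZ=e_Y$.*

To score policies, we run one additional test, obtain $L$, and give each $\pi$ the score $Z(\pi(x,L))$. We call this a *scored audit*. Conditioning on $L$ shows that the score satisfies the bounds of Theorem 1, with $f(Y)$ replaced by the accuracy of $\pi$ on the task. A scored audit uses at most $2\cdot4^J$ tests.

**THEOREM 2.** *Fix any $Q$ and $N\ge1$. Suppose a policy's accuracy is to be estimated from i.i.d. tasks, using at most $N$ tests in expectation. Over all instances with margin law $Q$, the minimax mean absolute error is*
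$$\asymp\ E\min\Big\{1,\frac1{\mu\sqrt N}\Big\}.$$

If $H<\infty$, this expression is asymptotic to $H/\sqrt N$. Thus $N$ tests are worth $N/H^2$ gold labels.

### 2.3 The lack of ground truth

With constant accuracies and independent labelers, repetition can be avoided [1]. In our model it cannot, even when every task is easy.

**PROPOSITION 1.** *For every $r$ there are two task distributions, with all margins at least $1/2$, such that any algorithm testing each task at most $r$ times has linear regret on one of them.*

## 3. LEARNING THE OPTIMAL LABELER SELECTION

### 3.1 An online learning algorithm LS_RA

The algorithm in Figure 2 selects labelers using random audits. It never estimates a margin. By Theorem 1, the expected cost of an audit controls both its bias and its variance, so the algorithm can tune itself by watching its own spending.

> **LS_RA.** Let $k_0$ be the least integer $k\ge0$ with $c4^k\ge1$. For epochs $k=k_0,k_0+1,\dots$:
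>
> 1. Set $\eta=2^{-k}$, $q=\eta/c$, $\lambda=\eta^2/c$ and $B_k=d/\lambda=cd4^k$. Reset $w$ to the uniform distribution on $\Pi$.
> 2. At each step $t$, label the task with $\pi_t\sim w$.
> 3. Run $\lfloor q\rfloor$ or $\lceil q\rceil$ independent scored audits of depth $k$ on this task, randomizing so that the mean number is $q$. Set
> $$G_t(\pi)=q^{-1}(\text{sum of the scores of }\pi)-\mathscr C(\pi,x_t).$$
> 4. Multiply $w(\pi)$ by $1+\lambda G_t(\pi)+\lambda^2G_t(\pi)^2$ and normalize.
> 5. Let $X_t=\lambda+c\cdot(\text{number of tests at step }t)$. End the epoch once its values $X_t$ sum to at least $B_k$. Otherwise return to step 2.

*Figure 2: Description of LS_RA.*

### 3.2 Main results

**THEOREM 3.** *For every task sequence, and uniformly in time, LS_RA satisfies*
$$R(T)\lesssim\min\Big\{T,\ \sqrt{dT}+\min_{0<\eta\le1}\Big[\frac{cd}{\eta^2}+\sum_{t\le T}\min\Big\{1,\frac{\eta}{\mu_t}\Big\}\Big]\Big\}.$$
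*In particular,*
$$R(T)\lesssim\sqrt{dT}+(cd)^{1/3}\Big(\sum_{t\le T}\frac1{\mu_t}\Big)^{2/3}.$$

For i.i.d. tasks, taking expectations gives $R(T)\lesssim\mathcal R_Q(T)$, where
$$\mathcal R_Q(T)=\min\Big\{T,\ \sqrt{dT}+\min_{0<\eta\le1}\big[cd/\eta^2+T\psi(\eta)\big]\Big\}.$$

**THEOREM 4.** *For every integer $d\ge1$ there is a class of $2^d$ policies over three binary labelers with the following property. For every $Q$, $c$ and $T$, every algorithm has $R(T)\gtrsim\mathcal R_Q(T)$ on some task distribution with margin law $Q$. This holds even if the algorithm is told each task's margin after labeling it.*

Thus $\mathcal R_Q$ is the minimax regret. For finite $H$ and large $T$, it has order $(cH^2d)^{1/3}T^{2/3}$. This is the regret of a user who buys gold labels at price $cH^2$. Table 1 also shows what happens when $H$ is infinite.

| $P(\mu\le s)=s^\alpha$ | Tests for precision $\varepsilon$ | Minimax regret |
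|---|---|---|
| $\alpha>1$ | $\varepsilon^{-2}$ | $T^{2/3}$ |
| $\alpha=1$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $(T\log T)^{2/3}$ |
| $\alpha<1$ | $\varepsilon^{-2/\alpha}$ | $T^{2/(2+\alpha)}$ |

*Table 1: Exact orders for fixed $\alpha$, $c$ and $d$.*

### 3.3 Regret analysis of LS_RA

**Step 1.** Audit scores can be large and negative, so we need a weight update controlled by second moments alone. Ours is the Prod rule [5] with an added quadratic term, in the spirit of [3]. Write $w_t$ for the weights used at step $t$.

**LEMMA 1.** *Over any initial segment of an epoch, and for every $\pi$,*
$$\sum_t\big(G_t(\pi)-\langle w_t,G_t\rangle\big)\le\frac d\lambda+\lambda\sum_t\big(G_t(\pi)^2+\langle w_t,G_t^2\rangle\big).$$

**Step 2.** A single quantity controls every source of regret. In epoch $k$, let $\gamma_t=\min\{1,\eta/\mu_t\}+\lambda$.

**LEMMA 2.** *Conditionally on the past, for every $\pi$,*
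$$|EG_t(\pi)-U_t(\pi)|\le2\gamma_t,\quad \lambda EG_t(\pi)^2\lesssim\gamma_t,\quad EX_t\asymp\gamma_t,\quad EX_t^2\lesssim B_k\gamma_t.$$

**Step 3.** Let $\Phi_k=\sum_{t\le T}\gamma_t$, computed with the parameters of epoch $k$. This is decreasing in $k$.

**LEMMA 3.** *Condition on the history at the start of epoch $k$. Its expected contribution to $R(T)$ is $\lesssim B_k$. The probability that it ends by time $T$ is at most $C_1\Phi_k/B_k$, where $C_1$ is an absolute constant.*

**Step 4.** Let $k^*$ be the least $k\ge k_0$ with $B_k\ge8C_1\Phi_k$. Epoch $k^*+i$ starts by time $T$ with probability at most $8^{-i}$. Hence
$$R(T)\lesssim\sum_{k\le k^*}B_k+\sum_{i\ge1}8^{-i}4^iB_{k^*}\lesssim B_{k^*}.$$
If $k\ge k^*$, then $B_{k^*}\le B_k$. If $k_0\le k<k^*$, then $B_{k^*}=4B_{k^*-1}\le32C_1\Phi_k$. Therefore $R(T)\lesssim B_k+\Phi_k$ for every $k\ge k_0$.

Each step has expected regret $O(1)$ by Lemma 2, so $R(T)\lesssim T$. We may thus assume $T\ge d$. Given $\eta\in(0,1]$, take the least $k\ge0$ with $2^{-k}\le\eta$ and $B_k\ge\sqrt{dT}$. Then $B_k\ge d$, so $k\ge k_0$. Moreover,
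$$B_k\le4\max\{cd/\eta^2,\sqrt{dT}\},\qquad \Phi_k\le\sum_t\min\{1,\eta/\mu_t\}+\sqrt{dT}.$$
This proves the first bound of Theorem 3.

For the second, take $\eta^3=cd/\sum_t\mu_t^{-1}$. If this exceeds one, use $R(T)\lesssim T$ instead. ∎

### 3.4 Lower bound analysis

A *family with gap $\Delta$* is a set of task distributions indexed by $\sigma\in\{\pm1\}^d$, with two properties:

- The context is uniform on $\{1,\dots,d\}$.
- In context $x$, the accuracy of labeler 1 minus that of labeler 2 is $\sigma_x\Delta$.

The class $\Pi$ consists of the $2^d$ ways to route contexts to labeler 1 or 2, with no payments. Let $\mathbb P_\sigma$ be the law of an algorithm's observations and actions. Let $\sigma^x$ be $\sigma$ with coordinate $x$ flipped, and let $N_x$ count the tests on tasks with context $x$.

**LEMMA 4.** *If $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^x})\le aE_\sigma N_x+2$ for all $\sigma$ and $x$, then*
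$$\max_\sigma R(T)\gtrsim\min\{T\Delta,\ cd/a\}.$$

In **family A**, labels are $\pm1$ and $\mu\sim Q$ is independent of the context. Labeler 1 always answers $+1$, labeler 2 always answers $-1$, and labeler 3 is right with probability $(1+\mu)/2$. The verdict equals the third label, so the margin is $\mu$. The truth satisfies
$$E[Y\mid x,\mu]=\sigma_x\delta(\mu),\qquad\delta(\mu)=\tfrac12\min\{1,\eta/\mu\}.$$
The gap is $\psi(\eta)/2$. Harder tasks carry more of the difference between the labelers, and no task offers an informative test.

**LEMMA 5.** *In family A, even with the margins revealed,*
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^x})\le25\eta^2E_\sigma N_x.$$

*Proof of Theorem 4.* Lemmas 4 and 5 give the lower bound $\min\{T\psi(\eta),cd/\eta^2\}$, up to a constant, for every $\eta\in(0,1]$. If $cd\ge T$, take $\eta=1$. Otherwise, continuity gives an $\eta$ at which the two terms are equal, and their minimum is then half their sum.

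It remains to obtain the term $\min\{T,\sqrt{dT}\}$. Use the same construction with $\delta\equiv\frac12\min\{1,\sqrt{d/T}\}$, and reveal $Y_t$ after each step. Tests then carry no further information about $\sigma$. The divergence is at most $(T/d)\,4\delta^2/(1-\delta^2)\le2$, so Lemma 4 applies with $a=0$. ∎

### 3.5 Discussion

#### 3.5.1 Logarithmic regret under a gap

The main bound in [15] assumes a known quality gap and a known $a_{\min}$. Here is its counterpart for arbitrary task-dependent quality.

**THEOREM 5.** *Suppose tasks are i.i.d., $H<\infty$, and every suboptimal policy loses at least $\Delta\in(0,2]$ per task. Given $H$ and $\Delta$, one can achieve, uniformly in time,*
$$R(T)\lesssim\frac{(cH^2+H)(d+\ln T)}{\Delta^2}.$$
*Conversely, for every $Q$ with $H<\infty$ and all sufficiently small $\Delta$, there are two such instances with the following property. Any algorithm with regret $T^{o(1)}$ on both has*
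$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{cH^2}{400\Delta^2}.$$

In the model of [15], $H\le1/(2a_{\min}-1)$ and $d\le M$. The regret bound there has an extra factor of $\log T$ and a constant exponential in $M$.

#### 3.5.2 Other sources of verdicts

The upper bounds never use the fact that $V$ is a plurality vote. Any repeatable source whose most likely answer is the truth will do, such as a fresh random worker from a large pool. In that case a scored audit needs only one label from each labeler under evaluation.

#### 3.5.3 Scope

LS_RA stores one weight per policy, so our guarantees concern regret and fees rather than running time. The lower bounds hold for every margin law, but are worst-case over policy classes of a given size.

## 4. TASKS WITHOUT A MARGIN AND THEIR REGRET

If a positive fraction of tasks have zero margin, Theorem 4 gives linear regret. Its construction uses labelers who are confidently wrong on tasks where the crowd is undecided. We now exclude that behavior and place no restriction on the margins.

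### 4.1 One-sided audits

Let the labels be $\pm1$, and let $\beta_\pi=E\,\pi(x,L)$ on a given task. The accuracy of $\pi$ is $(1+Y\beta_\pi)/2$. For $\kappa\ge1$, we call the instance *$\kappa$-comparable* if
$$|\beta_\pi|\le\kappa\mu\qquad\text{for every task and every }\pi\in\Pi.$$
In words, a task that is hard for the crowd is hard for every policy.

**LEMMA 6.** *Suppose that on every task the labelers are independent and each is right with probability at least $1/2$. If ties are broken by fair coins, then any class of simple or weighted majority policies is $\sqrt{2M}$-comparable.*

The procedure in Figure 3 presumes that $Y=+1$ and searches only for evidence to the contrary. It makes at most one correction. Its variance therefore does not accumulate over the levels, which saves a logarithm over standard multilevel estimation.

> **One-sided audit of depth $J\ge1$**
>
> 1. Run one test and give each $\pi$ the score $(1+\pi(x,L))/2$. Draw $\omega$ uniformly from $(0,1)$.
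> 2. For $j=0,\dots,J$, as long as $\omega\le4^{-j}$, perform *trial $j$*:
>    - Run up to $n_j=16J4^j$ new tests, and let $S_n$ be the sum of the first $n$ verdicts.
>    - Abandon the trial as soon as $S_n>2^j-2^{-j}n$.
>    - If the trial is never abandoned, it raises an *alarm*. Go to step 3.
> 3. If trial $j$ raised an alarm, run $4^j$ more tests. Let $\hat\beta_\pi$ be the average output of $\pi$ on them, and subtract $4^j\hat\beta_\pi$ from its score.

*Figure 3: The one-sided audit.*

**LEMMA 7.** *On every task of a $\kappa$-comparable instance, this audit uses $O(J)$ tests in expectation. Each score has second moment $O(\kappa^2)$. Its mean lies in $[0,1]$ and is within $2\kappa2^{-J}$ of the policy's accuracy.*

### 4.2 Main results

**THEOREM 6.**

*(a) Given $T$ and $\kappa$, there is an algorithm that on every $\kappa$-comparable task sequence has*
$$R(T)\lesssim\sqrt{dT}+T^{2/3}\Big(cd\kappa^2\ln\Big(2+\frac{\kappa T}{cd}\Big)\Big)^{1/3}.$$

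*(b) Let $d\ge1$ be an integer and $T\ge2cd$. Every algorithm has*
$$R(T)\gtrsim T^{2/3}\Big(cd\ln\frac T{cd}\Big)^{1/3}$$
*on some 2-comparable instance with $2^d$ policies and three independent labelers who are never worse than chance.*

*(c) Over 2-comparable instances, the minimax error in estimating a policy's accuracy with $N\ge2$ expected tests is $\asymp\sqrt{(\ln N)/N}$.*

Compared with gold labels, the effective price is multiplied by exactly one logarithm. Unlike Theorem 4, this lower bound relies on the margins being hidden. The user must search many scales of difficulty without knowing which one matters for a given task.

**LEMMA 8.** *Let $0<\eta\le1/16$ and $J=\lfloor\log_2(1/\eta)\rfloor-2$. There is a family with gap $\eta/8$, consisting of instances as in Theorem 6(b), such that*
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^x})\lesssim\frac{\eta^2}{J}E_\sigma N_x.$$
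*The accuracy of labeler 2 does not depend on $\sigma$.*

## 5. CONCLUSION

We have determined what it costs to replace ground truth by repeated crowd verdicts when quality depends arbitrarily on the task. In general the price is the square of a truncated mean of $1/\mu$, and one online algorithm pays this price for every margin distribution. For a fixed crowd of independent binary labelers who are never worse than chance, the worst-case price is one logarithm. We leave open the optimal dependence on $\kappa$ in Theorem 6 and its extension to unbounded label sets.

## Appendices

We use two standard facts. The Bretagnolle–Huber inequality [11, Theorem 14.2] states that for every event $A$,
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{1}$$
For $\pm1$ variables with means $v$ and $v'$, the bound $\mathrm{KL}\le\chi^2$ reads
$$\mathrm{KL}\le\frac{(v-v')^2}{1-v'^2}.\tag{2}$$
In the lower bounds we may assume that the expected number of tests is finite.

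### Proof of Theorem 1

First let $J$ be finite. Generate all batches in advance, independently of $\omega$. Let $\hat p_j$ be the empirical law of batch $j$, and put
$$\xi_j=2^j\|\hat p_j-p\|_\infty,\quad u_j=2^j\mu,\quad z_j=2^jg_j,\quad m_j=\min\{1,u_j^{-2}\}.$$
Splitting the sum at $u_j=1$ gives
$$\sum_{j\le J}2^jm_j\le4h.\tag{3}$$

Summing the binomial central moments over the labels gives
$$E\xi_j^2\le\sum_yp(y)=1,\qquad E\xi_j^4\le\sum_y\big(3p(y)^2+p(y)\big)\le4.$$
Order statistics are 1-Lipschitz in the sup norm, so $|z_j-u_j|\le2\xi_j$. Thus $Ez_j^2\le2u_j^2+8$, and
$$EW_j\le2^j(9+2u_j^2)\le11\cdot2^j/m_j.\tag{4}$$

If $\hat y_j\ne Y$, then $g_j\le\hat p_j(\hat y_j)-\hat p_j(Y)$, which implies $z_j+u_j\le2\xi_j$. Markov's inequality now gives
$$P(\hat y_j\ne Y)\le\min\{1,\ 2/u_j,\ 64m_j^2\},\tag{5}$$
$$E\big[(1+z_j^2)1\{\hat y_j\ne Y\}\big]\le E\big[(1+4\xi_j^2)1\{2\xi_j\ge u_j\}\big]\le68m_j.\tag{6}$$

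*Mean.* Given the batches, $I_j=W_j1\{\omega\le1/W_j\}$ has mean one. The sum defining $Z$ therefore telescopes in conditional expectation, and $\langle f,Z\rangle$ has conditional mean $f(\hat y_J)$. Both claims about the mean follow, using (5).

*Second moment.* For $i\le j$, the conditional covariance of $I_i$ and $I_j$ is
$$W_i-1=\sum_{l<i}(W_{l+1}-W_l).$$
The conditional variance of $\langle f,Z\rangle$ is therefore
$$\sum_{l<J}(W_{l+1}-W_l)\big(f(\hat y_J)-f(\hat y_l)\big)^2\le\sum_{l<J}2^l(1+z_l^2)1\{\hat y_l\ne Y\}+W_J1\{\hat y_J\ne Y\}.$$
The weight $W_J$ is independent of batch $J$. By (3)–(6), the right side has expectation $\lesssim\sum_{l\le J}2^lm_l\lesssim h$. The squared conditional mean is at most $1\le h$.

*Cost.* The expected number of tests is $\sum_{j\le J}4^jE[1/W_j]$. Since $P(z_j<u_j/2)\le16/u_j^2$, we have $E[1/(1+z_j^2)]\le20m_j$. Together with $W_{j+1}\ge2^j(1+z_j^2)$ and (3), this bounds the cost by $1+320h$.

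For the reverse bound, take the largest $j\le J$ with $u_j\le1$. Then $2^j\ge h/2$. By Jensen's inequality and (4), level $j$ alone contributes at least $4^j/(11\cdot2^j)\ge h/22$.

*Infinite depth.* For $\mu>0$, the depth-$J$ outputs eventually equal the infinite-depth output, and $\langle f,Z\rangle$ is bounded in $L^2$ uniformly in $J$. Uniform integrability gives the mean, Fatou's lemma gives the second moment, and monotone convergence gives the cost. ∎

### Proof of Theorem 2

Choose $J$ with $\sqrt N\le2^J<2\sqrt N$, and let
$$\bar h=E\min\{2^J,1/\mu\}\le2\sqrt N\,\psi(N^{-1/2}).$$
A scored audit of a random task has expected cost at most $C\bar h$. Average the scores over $n=\lfloor N/(C\bar h)\rfloor$ tasks. If $n\ge1$, the error is
$$\lesssim\sqrt{\bar h/n}+2^{-J}\bar h\lesssim\bar h/\sqrt N.$$
If $n=0$, then $\psi(N^{-1/2})\gtrsim1$ and a constant estimate suffices.

For the lower bound, use family A with $d=1$ and $\eta=N^{-1/2}$. The two possible accuracies of labeler 1 differ by $\psi(\eta)/2$, and the divergence is at most 25 by Lemma 5. Apply (1) to the event that the estimate falls below their midpoint. ∎

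### Proof of Proposition 1

Use the three labelers of family A with a single context, and describe a task by $b=Y\mu$. Take $b_0=-1$ and distinct $b_1,\dots,b_{r+1}\in[1/2,1]$. By the Vandermonde determinant, there are nonzero $a_0,\dots,a_{r+1}$ with $\sum_ia_ib_i^s=0$ for $0\le s\le r$.

The normalized positive and negative parts of this signed measure are two laws for $b$ with the same first $r$ moments. Only one contains $b_0$. Their values of $EY$ are thus $1$ and $1-2\epsilon$ for some $\epsilon\in(0,1]$.

Mix each law equally with the law on $b\in\{\pm1\}$ of mean $\epsilon-1$. Now $EY=\pm\epsilon/2$, so the better labeler differs between the two mixtures. The joint law of $r$ verdicts depends only on the first $r$ moments of $b$. The algorithm therefore behaves identically on both, and its two regrets sum to at least $T\epsilon/2$. ∎

### Proof of Lemma 1

For every real $s$ we have $\ln(1+s+s^2)\ge s-s^2$. For $s\ge-1/2$ this follows from $\ln(1+s)\ge s-s^2$. For $s<-1/2$ it follows from $1+s+s^2\ge3/4$.

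Start the unnormalized weights at $1/|\Pi|$. The logarithm of the final weight of $\pi$ is at least
$$-d+\sum_t\big(\lambda G_t(\pi)-\lambda^2G_t(\pi)^2\big).$$
The logarithm of the final total weight is at most
$$\sum_t\big(\lambda\langle w_t,G_t\rangle+\lambda^2\langle w_t,G_t^2\rangle\big).$$
Comparing the two proves the lemma. ∎

### Proof of Lemma 2

Let $h_t=\min\{2^k,1/\mu_t\}$, so that $\gamma_t=\eta h_t+\lambda$. Theorem 1 gives the bias bound and $EX_t\asymp\lambda+cqh_t=\gamma_t$.

The number $n$ of audits satisfies $E[n(n-1)]\le q^2$. Hence, for i.i.d. variables $A_i$ independent of $n$,
$$E\Big(\sum_{i\le n}A_i\Big)^2\le qEA_1^2+q^2(EA_1)^2.\tag{7}$$
Applied to the scores, this gives $EG_t(\pi)^2\lesssim h_t/q+1$. The second claim follows because $\lambda/q=\eta$.

Now apply (7) to the fees of the audits, each of which is at most $2c4^k\le2B_k$. This gives $EX_t^2\lesssim B_k\gamma_t+\gamma_t^2$. Finally, $\lambda\le1$ implies $\gamma_t\le2\le2B_k$. ∎

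### Proof of Lemma 3

Let $\mathcal I$ be the set of steps of the epoch up to time $T$, and let $\Gamma=E\sum_{t\in\mathcal I}\gamma_t$. Whether $t\in\mathcal I$ is determined before step $t$, so the bounds of Lemma 2 can be summed over $\mathcal I$.

The values $X_t$ before the last step sum to less than $B_k$. Hence
$$\Gamma\lesssim E\sum_{\mathcal I}X_t\le B_k+\Big(E\sum_{\mathcal I}X_t^2\Big)^{1/2}\lesssim B_k+\sqrt{B_k\Gamma},$$
which gives $\Gamma\lesssim B_k$.

By Lemmas 1 and 2, the expected utility lost to any fixed policy, plus the fees, is $\lesssim d/\lambda+\Gamma\lesssim B_k$. Also $E\sum_{\mathcal I}X_t\lesssim\Gamma\le\Phi_k$, so Markov's inequality gives the second claim. ∎

### Proof of Lemma 4

Let $\bar R$ be the regret averaged over $\sigma$. Both the utility loss and the fees are nonnegative. If $\bar R\ge cd/a$, we are done.

Otherwise $aE_\sigma N_x$ is at most one on average over $\sigma$ and $x$, so the average divergence is at most 3. Apply (1) to the choice $\pi_t(x)$ under $\sigma$ and $\sigma^x$, and use Jensen's inequality. At each step, the average probability of choosing the worse labeler is at least $e^{-3}/4$. Thus $\bar R\ge e^{-3}T\Delta/4$. ∎

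### Proof of Lemma 5

By the chain rule, it suffices to bound the conditional divergence of one test on a task with context $x$. All other observations have the same conditional law under both hypotheses.

Tasks are independent, so the posterior of this task's truth depends only on its margin and its earlier tests. Let $m$ and $m'$ be the posterior means under the two hypotheses. The two posterior odds have the same ratio as the two prior odds. Hence
$$m=\frac{m'+\rho}{1+\rho m'},\qquad|\rho|=\frac{2\delta}{1+\delta^2}\le\frac45.$$
It follows that $|m-m'|\le10\delta(1-m'^2)$.

The next verdict has mean $\mu m$ or $\mu m'$. Since $1-\mu^2m'^2\ge1-m'^2$, inequality (2) bounds the divergence by $100\mu^2\delta^2\le25\eta^2$. If $|m'|=1$, then $m=m'$ and the divergence is zero. ∎

### Proof of Theorem 5

For a random task, an infinite-depth score minus the payment is unbiased for the policy's utility. Its variance is $O(H)$, and it uses $O(H)$ tests in expectation.

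Let $n=\lceil CH/\Delta^2\rceil$ and $g(t)=\lceil8\ln(|\Pi|t^2)\rceil$. Audit task $t$ if fewer than $ng(t)$ tasks have been audited. Otherwise, split the audits into $g(t)$ groups of size $n$ and use the policy with the largest median of group means.

For large enough $C$, each group mean is within $\Delta/3$ of the utility with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are that accurate except with probability $|\Pi|e^{-g(t)/8}\le t^{-2}$. Unaudited steps therefore contribute $O(1)$ regret. At most $ng(T)$ steps are audited, and each contributes $O(1+cH)$. This proves the upper bound.

For the converse, note that $\psi(\eta)/\eta\to H$ as $\eta\to0$. For small $\Delta$ we can thus choose $\eta\le4\Delta/H$ with $\psi(\eta)=2\Delta$. Use family A with $d=1$. By (1) and Lemma 5, for either $\sigma$,
$$R_+(T)+R_-(T)\ge\tfrac12T\Delta\exp\big(-25\eta^2E_\sigma N(T)\big).$$
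If the left side is $T^{o(1)}$, then $E_\sigma N(T)\ge(1-o(1))\ln T/(25\eta^2)$. The fees alone give the claim. ∎

### Proof of Lemma 6

Write labeler $i$'s accuracy as $(1+\theta_i)/2$. We may suppose that, independently of the others, she is *informed* with probability $\theta_i$ and reports $Y$, and otherwise flips a fair coin. Let $\rho$ be the probability that someone is informed.

If nobody is informed, any weighted majority is a fair coin. Hence $|\beta_\pi|\le\rho$.

If someone is informed, monotonicity shows that the conditional mean of $YV$ is at least its value with exactly one informed labeler. That value is
$$2^{-(M-1)}\binom{M-1}{\lfloor(M-1)/2\rfloor}\ge\frac1{\sqrt{2M}}.$$
Hence $\mu\ge\rho/\sqrt{2M}$. ∎

### Proof of Lemma 7

Generate all trials in advance, independently of $\omega$. Let $A$ be the first trial that raises an alarm, with $A=\infty$ if there is none. Write $\beta=\beta_\pi$ and $u_j=2^j\mu$. The mean score is
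$$\frac{1+\beta}2-\beta P(A\le J),$$
which lies in $[0,1]$.

*Bias when $Y=+1$.* An alarm in trial $j$ requires $S_{n_j}\le-2^{-j-1}n_j$. By Hoeffding's inequality,
$$P(A=j)\le e^{-8J(u_j+1/2)^2}\le e^{-2J-8u_j}.\tag{8}$$
The bias is at most $(J+1)e^{-2J}\le2^{-J}$.

*Bias when $Y=-1$.* Suppose $u_j\ge2$. Abandoning trial $j$ requires $S_n+\mu n>2^j+\mu n/2$ for some $n$. The process
$$\exp\big(\mu(S_n+\mu n)-\mu^2n/2\big)$$
is a nonnegative supermartingale starting at one. Its maximal inequality gives
$$P(A>j)\le e^{-u_j}\qquad\text{whenever }u_j\ge2.\tag{9}$$
The bias is at most $\kappa\mu P(A>J)$. This is at most $2\kappa2^{-J}$, whether $u_J<2$ or $u_J\ge2$.

*Second moment.* The correction at level $j$ is made with probability $4^{-j}P(A=j)$, and at most one correction is made. Its second moment is at most
$$\sum_jP(A=j)\,4^j(\beta^2+4^{-j})\le1+\kappa^2\sum_ju_j^2P(A=j).$$
The numbers $u_j$ double with $j$. Terms with $u_j<4$ contribute at most 16 in total. By (8) and (9), each other term is at most $u_j^2e^{-u_j/2}$. The sum is therefore $O(1)$.

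*Cost.* Trial $j$ is performed with probability $4^{-j}P(A\ge j)$, independently of its own length.

If $Y=+1$ or $u_j\le1/2$, the walk $S_n+2^{-j}n$ has drift at least $2^{-j-1}$ and is at most $2^j+2$ when stopped. By Wald's identity, the expected length is at most $6\cdot4^j$. These trials contribute $O(J)$ in total.

The remaining trials have $Y=-1$ and $u_j>1/2$. Each has length at most $16J4^j$, and by (9) their probabilities $P(A\ge j)$ sum to $O(1)$. They also contribute $O(J)$. Steps 1 and 3 add at most two tests in expectation. ∎

### Proof of Lemma 8

Say that a labeler has *advantage* $\theta$ if she is right with probability $(1+\theta)/2$. For $1\le i\le J$, let
$$w_i=2^{-i},\qquad\theta_i=\tanh w_i,\qquad\delta_i=\eta/\theta_i.$$
Since $\theta_i\ge2^{-J-1}\ge2\eta$, we have $\delta_i\le1/2$.

The truth is uniform on $\{\pm1\}$. Each task is equally likely to be of either of two kinds.

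- *First kind.* Draw a scale $i$ uniformly from $\{1,\dots,J\}$. With probability $(1+\sigma_x\delta_i)/2$ the task is *active*, and labeler 1 has advantage $\theta_i$.
- *Second kind.* Labeler 2 has advantage $\frac1{2J}\sum_i\theta_i$.

All other advantages are zero, and the three labelers are independent. The gap is $\eta/8$. A task's margin is half its largest advantage, so the instance is 2-comparable.

Reveal each task's kind after it is labeled. Only the labels of labeler 1, on tasks of the first kind with context $x$, then carry information about $\sigma_x$. We also add the scales to the record *without showing them to the algorithm*. This can only increase the divergence, and the law of the scales does not depend on $\sigma$. We apply the chain rule conditionally on the scales.

Consider such a task, on which labeler 1 has so far given $n$ labels with sum $S$. At scale $i$, the likelihood ratio of active to inactive is
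$$\Lambda_i=\frac{\cosh(w_iS)}{\cosh^nw_i}.$$
Under $\sigma_x=\pm1$, the posterior probability of being active is
$$r_\pm=\frac{(1\pm\delta_i)\Lambda_i}{D_i^\pm},\qquad D_i^\pm=(1\pm\delta_i)\Lambda_i+(1\mp\delta_i).$$
Both $D_i^\pm$ lie between $\frac12(1+\Lambda_i)$ and $\frac32(1+\Lambda_i)$. Hence
$$r_+-r_-=\frac{4\delta_i\Lambda_i}{D_i^+D_i^-}\le\frac{16\delta_i\Lambda_i}{(1+\Lambda_i)^2}.$$

The next label has mean $r_\pm\theta_i\tanh(w_iS)$, which is at most $1/2$ in absolute value. By (2), its conditional divergence is
$$\lesssim\eta^2\tanh^2(w_iS)\frac{\Lambda_i^2}{(1+\Lambda_i)^4}.$$
This vanishes for the first label, when $S=0$. Every later label comes from a test.

The algorithm chooses its test without knowing the scale. Given everything it has seen, the scale is $i$ with probability
$$\frac{D_i^{\pm}}{\sum_lD_l^{\pm}}\le\frac{3(1+\Lambda_i)}J.$$
Averaging over the scale bounds the contribution of each test by a constant times
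$$\frac{\eta^2}J\sum_i\tanh^2(w_iS)\min\{\Lambda_i,\Lambda_i^{-1}\}.\tag{10}$$

It remains to bound this sum by an absolute constant for all $n$ and $S\ne0$. Put $s_i=w_i|S|$ and $a=n/S^2$. We use
$$s-\ln2\le\ln\cosh s\le s,\qquad w^2/3\le\ln\cosh w\le w^2/2\quad(0\le w\le1).$$

- If $as_i\le1$, then $\ln\Lambda_i\ge s_i/2-\ln2$.
- If $as_i\ge6$, then $\ln\Lambda_i\le-s_i$.
- At most three indices satisfy $1<as_i<6$.

The sum in (10) is therefore at most $3+2\sum_is_i^2e^{-s_i/2}$. This is $O(1)$ because consecutive $s_i$ differ by a factor of two. ∎

### Proof of Theorem 6

*(a)* Run steps 2–4 of LS_RA from uniform weights as a single epoch, using one-sided audits of depth $J$. Lemma 1, Lemma 7 and (7) give
$$R(T)\lesssim\frac d\lambda+\lambda T\Big(1+\frac{\kappa^2}q\Big)+\kappa2^{-J}T+cqJT.$$
Choose
$$J=\Big\lceil\log_2\Big(2+\frac{\kappa T}{cd}\Big)\Big\rceil,\qquad q=\Big(\frac{\kappa^2d}{c^2J^2T}\Big)^{1/3},\qquad\lambda=\sqrt{\frac d{T(1+\kappa^2/q)}}.$$
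Since $2^J\ge(\kappa T/(cd))^{1/3}$, every term is $\lesssim\sqrt{dT}+(cd\kappa^2J)^{1/3}T^{2/3}$.

*(b)* Put $\rho=T/(cd)$ and $\eta=\frac1{16}(\ln\rho/\rho)^{1/3}$. Then $\eta\le\rho^{-1/6}/16$, so $J\gtrsim\ln\rho$ in Lemma 8. Lemma 4 gives
$$\max_\sigma R(T)\gtrsim\min\{T\eta,\ cdJ/\eta^2\}\gtrsim T^{2/3}(cd\ln\rho)^{1/3}.$$

*(c)* Let $J=\lceil\log_2N\rceil$, and average the one-sided scores of $\lfloor N/(CJ)\rfloor$ independent tasks. By Lemma 7 the error is $O(\sqrt{J/N})$. If the number of tasks is zero, this bound is trivial.

For the converse, apply Lemma 8 with $d=1$ and $\eta=\frac1{16}\sqrt{(\ln N)/N}$. Its number of scales is $\gtrsim\ln N$, so the divergence is $O(1)$. The two possible accuracies of labeler 1 differ by $\eta/4$, and (1) completes the proof. ∎
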